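# Counterfactual inference at the end of a sequential experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study experiments in which $N$ units are treated at $T$ time points by an unknown policy that adapts to the pooled past and explores with probability at least $p$. Dwivedi et al. showed that, under a latent factor model, the counterfactual mean can be estimated for each unit and each time. We ask whether all times are equally hard, and show that they are not. In the bilinear model with $N\ge T$, the minimax squared error at the last time point has order $\log(1/p)/(Tp)$, both for one unit and for the average over all units. Away from the end, these rates improve to $1/(Tp)$ and, when $Np\le (Tp)^{2-\epsilon}$, to $1/(Np)$. The excess decays geometrically with the number of later time points. We determine the follow-up needed to remove it up to a constant in every dimension, and with its exact constant in a one-factor model. In particular, optimal inference must use observations made after the target time. The results allow $p=T^{-\beta}$ for every $\beta<1$.

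## 1 Introduction

Mobile health trials and online platforms treat the same units repeatedly, with an algorithm that learns from everyone's past outcomes. Afterwards, an analyst may want to know what a treatment would have done for a given unit at a given time, without having the algorithm's assignment probabilities.

Fix a treatment, called treatment 1, and let $A_{j,s}$ indicate that unit $j\in[N]$ receives it at time $s\in[T]$. When $A_{j,s}=1$ we observe
$$Y_{j,s}=\theta_{j,s}+\varepsilon_{j,s},\qquad \theta_{j,s}=u_j^\top v_s, \tag{1}$$
where $u_j,v_s\in\mathbb R^d$ are latent factors.

Dwivedi et al. [1] estimate $\theta_{i,t}$ by nearest neighbors under an arbitrary pooled policy. With exploration $p=T^{-\beta}$, $\beta<1/2$, and $N$ large, their squared error is $\tilde O(T^{-(1-2\beta)/2})$ for discrete unit factors and $\tilde O(T^{-(1-2\beta)/3})$ for continuous ones. Their bound contains an adaptivity term because neighbors are selected with data gathered after time $t$. For a constant exploration floor, the bound is the same at every $t$.

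Faster entrywise rates are known under complete randomization [2, 3]. Work on adaptively collected low-rank data uses a known sampling rule [4] or studies units that arrive one at a time [5]. Unknown but non-adaptive probabilities are treated in [6] and in semi-random matrix completion [7, 8]. Econometricians know that selection on past shocks biases before–after comparisons [9], and that forward differences suit predetermined regressors [10]. A logarithmic price of adaptivity, from a different mechanism, appears in linear regression [11].

To our knowledge, none of these works asks how the best possible error depends on the *follow-up* $L=T-t$.

**Our contributions.** We answer this question for $\theta_{i,t}$ and for the time-specific average $\bar\theta_t=N^{-1}\sum_j\theta_{j,t}$. The minimax squared errors have the following orders.

| Estimand | At $t=T$ | With enough follow-up | Follow-up required |
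|---|---|---|---|
| $\theta_{i,t}$ | $\log(1/p)/(Tp)$ | $1/(Tp)$ | $p^{-1}\log\log(1/p)$ |
| $\bar\theta_t$, for $Np\le(Tp)^{2-\epsilon}$ | $\log(1/p)/(Tp)$ | $1/(Np)$ | $p^{-1}\log\{(N/T)\log(1/p)\}$ |

For example, with $p=1/4$ and $N=T^{3/2}$, the squared error for $\bar\theta_t$ falls from order $T^{-1}$ to order $T^{-3/2}$ after $O(\log T)$ further time points.

The upper bound (Thm. 3.1) also improves the rates of [1] to $\tilde O(T^{-(1-\beta)})$ and extends them to all $\beta<1$. The lower bound (Thm. 3.2) shows that no estimator avoids the loss at the end. That loss disappears if the policy is either known or non-adaptive (Sec. 4).

The estimator combines several existing ideas. Reweighting toward a hidden uniform sample comes from [7, 8], and we do it online with a matrix pessimistic estimator [12]. Our bias correction is related to W-decorrelation [13] and the randomized Kaczmarz method [14]. The lower bound uses moment matching [15] and a random codebook in the spirit of [16].

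**Organization.** Sec. 2 gives the set-up and algorithm, Sec. 3 the main results, Sec. 4 extensions, and Sec. 5 the conclusion. Proofs are in the appendices.

**Notation.** Put $m=Tp$, $M=Np$ and $\delta=\sqrt{\log T/m}$. The letter $C$ denotes constants that do not depend on $(N,T,p,i,t)$ or on the instance. The notation $\tilde O$ hides powers of $\log T$. For arrays $c,e\in\mathbb R^{N\times d}$ with rows $c_j,e_j$, write $\langle c,e\rangle=\sum_jc_j^\top e_j$ and $\|c\|_1=\sum_j\|c_j\|$.

## 2 Problem set-up and algorithm

### 2.1 Sequential policy and factor model

**Assumption 1 (Sequential policy).** Given all treatments and outcomes before time $s$, the treatments at time $s$ are drawn independently across units with fresh randomness. Unit $j$ receives treatment 1 with probability $\pi_{s,j}\ge p$.

**Assumption 2 (Latent factors).** The $u_j$ are i.i.d., and the $v_s$ are i.i.d. and independent of them. Both have norm at most $K$, and $\mathbb E[u_ju_j^\top]\succeq\lambda I$ and $\Sigma_v:=\mathbb E[v_sv_s^\top]\succeq\lambda I$.

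**Assumption 3 (Noise).** The $\varepsilon_{j,s}$ are independent of each other and of the factors. They are centered and $K^2$-sub-Gaussian.

As in [1], each other treatment has a factor model of its own. A unit's factors may be dependent across treatments, and so may a time point's.

We fix $d$, $\lambda\in(0,1]$, $K\ge\sqrt{d+3}$, $\nu\ge1$ and $\beta\in(0,1)$, and let $T\to\infty$ with
$$T\le N\le T^\nu,\qquad T^{-\beta}\le p\le 1/4 .$$
The *scalar class* is the subclass with $d=1$ and $v_s^2\ge\lambda$ almost surely.

### 2.2 Estimands and minimax risk

An estimator may use the data, the fixed constants, $p$ and private randomness, but not the policy. Let $\mathfrak R_t$ be the infimum of all $x$ for which some estimator satisfies
$$\mathbb P\{(\hat\theta-\theta_{i,t})^2>x\}\le 1/10$$
for every admissible model and policy. Thus $\sqrt{\mathfrak R_t}$ is the smallest half-width of an honest fixed-length 90% prediction interval. Define $\bar{\mathfrak R}_t$ in the same way for $\bar\theta_t$.

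### 2.3 Algorithm

Let $T_0=\lfloor T/4\rfloor$ and $T_1=\lfloor 3T/4\rfloor$. The algorithm has a small tuning constant $\eta\le1/2$ and large ones $C_0,\tau$. All its optimization problems are convex. Ties are broken by minimum norm, and an undefined step returns zero. We describe it for $t>T_0$; App. A.5 gives the modification for earlier times.

**Step 1: Pilot unit factors.** Take $k_0+1$ consecutive blocks of length $\ell=\lfloor T_0/(k_0+1)\rfloor$ in $[T_0]$, where $k_0=\lceil\nu/(1-\beta)\rceil$. Let $z_j\in\mathbb R^d$ be the current estimates, initially zero. At each time $s$ of a block, choose $w_s\in\mathbb R^N$ subject to
$$0\le w_{j,s}\le \frac{A_{j,s}}p,\qquad \frac1N\sum_jw_{j,s}\le2,\qquad \Big\|\frac1N\sum_j(w_{j,s}-1)z_jz_j^\top\Big\|\le C_0\delta\max_j\|z_j\|^2. \tag{2}$$
With $x_s=w_s-\mathbf 1$ and sums restricted to the block, the choice minimizes
$$\operatorname{tr}\exp\Big(\frac p{3N}\sum_{s'\le s}x_{s'}x_{s'}^\top\Big)+\sum_j\cosh\Big(p\delta\sum_{s'\le s}x_{j,s'}\Big). \tag{3}$$

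After the first block, let $\hat Q$ contain the top $d$ left singular vectors of the matrix $(w_{j,s}Y_{j,s})$. Set $z_j$ to the $j$th row of $\sqrt N\hat Q$, projected onto the ball of radius $K\sqrt{2/\lambda}$. After each later block, update
$$g_s=\frac1N\sum_jw_{j,s}Y_{j,s}z_j,\qquad z_j\leftarrow\frac{\sum_sw_{j,s}Y_{j,s}g_s}{\sum_sw_{j,s}}. \tag{4}$$
Let $Z$ have the final $z_j$ as rows, and let $\bar z$ be their mean.

**Step 2: Plug-in estimate and its exposure.** At each $s>T_0$, put each treated unit in $\mathbf S_s$ with probability $\eta$, and in $\mathbf S'_s$ otherwise. Remove $i$ from $\mathbf S_s$. Choose $a_{j,s}\in\mathbb R^d$, supported on $\mathbf S_s$, to minimize $\sum_j\|a_{j,s}\|+M\max_j\|a_{j,s}\|$ subject to $\sum_ja_{j,s}z_j^\top=I$. Put $\hat v_s=\sum_ja_{j,s}Y_{j,s}$.

Next we form a plug-in estimate $\tilde\theta$ and an *exposure* $c\in\mathbb R^{N\times d}$, which records how pilot errors affect $\tilde\theta$. For $\bar\theta_t$, take
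$$\tilde\theta=\bar z^\top\hat v_t,\qquad c_j=(1/N-\bar z^\top a_{j,t})\,\hat v_t. \tag{5}$$

For $\theta_{i,t}$, let $\mathbf T$ be the first $\lfloor m/4\rfloor$ times in $(T_0,T_1]\setminus\{t\}$ at which $A_{i,s}=1$. Put $\hat G=\sum_{s\in\mathbf T}\hat v_s\hat v_s^\top$. Let $b_s=\hat v_t^\top\hat G^{-1}\hat v_s$ for $s\in\mathbf T$ and $b_t=-1$, and take
$$\tilde\theta=\sum_{s\in\mathbf T}b_sY_{i,s},\qquad c_j=\sum_{s\in\mathbf T\cup\{t\}}b_s\,(z_i^\top a_{j,s})\,\hat v_s. \tag{6}$$

**Step 3: Recalibration on the follow-up.** Let
$$r=1+\tau/\log M,\qquad \phi(y)=y^r+My^2,\qquad \Phi(c)=\sum_j\phi(\|c_j\|).$$
For $s=\max(t,T_1)+1,\dots,T$, compute
$$\gamma_s=\arg\min\big\{\Phi(c-\gamma\hat v_s^\top)+\eta\,\Phi(\gamma):\ \gamma\in\mathbb R^N,\ \operatorname{supp}\gamma\subseteq\mathbf S'_s,\ Z^\top\gamma=0\big\}, \tag{7}$$
and update $c\leftarrow c-\gamma_s\hat v_s^\top$. The output is $\tilde\theta+\sum_s\sum_j\gamma_{j,s}Y_{j,s}$.

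## 3 Main results

### 3.1 Upper and lower bounds

**Theorem 3.1 (Error bound in terms of follow-up).** Under Assumptions 1–3, there are tuning constants and a constant $\kappa>0$ with the following property. For every $\alpha\in(0,1)$ there is $C$ such that, for all large $T$ and each $(i,t)\in[N]\times[T]$, with probability at least $1-\alpha$,
$$(\hat\theta_{i,t}-\theta_{i,t})^2\le C\Big\{\frac1{Tp}+(1-\kappa p)^{2(T-t)}\,\frac{\log(1/p)}{Tp}\Big\},$$
$$(\hat{\bar\theta}_t-\bar\theta_t)^2\le C\Big\{\frac1{Np}+(1-\kappa p)^{2(T-t)}\,\frac{\log(1/p)}{Tp}+\frac{\log^CT}{(Tp)^2}\Big\}.$$
In the scalar class, $\kappa$ can be any fixed number in $(0,1)$.

**Theorem 3.2 (Minimax lower bound).** For all large $T$ and each $t\in[T]$,
$$\mathfrak R_t\ge\frac1C\Big\{\frac1{Tp}+(1-p)^{2(T-t)}\frac{\log(1/p)}{Tp}\Big\},\qquad \bar{\mathfrak R}_t\ge\frac1C\Big\{\frac1{Np}+(1-p)^{2(T-t)}\frac{\log(1/p)}{Tp}\Big\}.$$
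This holds already for two treatments, each assigned with probability at least $p$, and finitely many unit and time types. For $d=1$ it holds in the scalar class.

The proofs are in Apps. A and B. The factor $(1-p)^{T-t}$ is the probability that exploration alone never treats a given unit again.

### 3.2 How much follow-up is needed

For $\theta_{i,t}$, call $1/(Tp)$ the benchmark and put $\Gamma=\log(1/p)$. For $\bar\theta_t$, call $1/(Np)$ the benchmark and put $\Gamma=(N/T)\log(1/p)$. Define
$$L_\star=\frac{\log\Gamma}{2\log\{1/(1-p)\}}.$$

**Corollary 1.** Both $\mathfrak R_T$ and $\bar{\mathfrak R}_T$ have order $\log(1/p)/(Tp)$. Now fix $\epsilon\in(0,1)$ and suppose that $\Gamma\to\infty$. For $\bar\theta_t$, suppose also that $Np\le(Tp)^{2-\epsilon}$. Then the ratio of the minimax risk to its benchmark

* (a) diverges if $T-t\le(1-\epsilon)L_\star$;
* (b) is bounded if $T-t\ge CL_\star$;
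* (c) is bounded in the scalar class if $T-t\ge(1+\epsilon)L_\star$.

*Proof.* The first claim is the case $t=T$ of the two theorems. Under the further conditions, the ratio lies between constant multiples of $1+(1-p)^{2L}\Gamma$ and $1+(1-\kappa p)^{2L}\Gamma$. For (c), note that $\log(1-\kappa p)/\log(1-p)\to1$ as $\kappa\to1$, uniformly in $p\le1/4$. ∎

**Remark 1 (Later data are necessary).** One way to remove the adaptivity term of [1] is to discard the data after time $t$. For $t\ge T/2$, Thm. 3.2 applied to the truncated experiment shows that every such estimator has worst-case squared error at least $\log(1/p)/(CTp)$.

### 3.3 Proof sketch

A policy can favor units whose factors the analyst has overestimated. Selecting the most overestimated fraction $p$ creates a bias of order $\sqrt{\log(1/p)/m}$, which does not average out over units.

Later outcomes carry fresh noise, so they can measure this bias. Each contrast $\gamma_s$ in (7) measures one piece of it. The treated units always contain a hidden Bernoulli($p$) sample, which would remove a fraction of order $p$ of the remaining exposure. The greedy choice does at least as well, although it cannot identify that sample.

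For the lower bound, two policies tilt their selections so that different values of $v_t$ produce almost the same outcomes. They then make the units that are treated again look identical. The discrepancy is hidden among the units that are never treated again.

## 4 Extensions

### 4.1 Known or non-adaptive policies

**Corollary 2.** Suppose the probabilities $\pi_{s,j}$ are known, or are unknown but fixed in advance. Then the bounds of Thm. 3.1 are attainable at every $t$ without the term involving $T-t$.

*Proof.* If the probabilities are fixed in advance, permuting the time points preserves the assumptions. Move $t$ to position $\lfloor T/2\rfloor$, where that term is negligible. If they are known, keep each observation with probability $p/\pi_{s,j}$. The retained pattern is i.i.d. Bernoulli($p$) and independent of the factors and noise, so the first case applies. ∎

### 4.2 Policies informed by the latent factors

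Call a policy *informed* if $\pi_{s,j}$ may also depend on all unit factors and on $v_1,\dots,v_{s-1}$. App. A proves Thm. 3.1 for this larger class, so the upper bound tolerates confounding by the unit factors.

## 5 Conclusion

When an adaptive policy is unknown, the last time points of an experiment are harder than the rest. Continuing for a short time, under any policy with the same exploration floor, removes the loss.

These are worst-case results. The policies in the lower bound are adversarial, and we do not claim that standard bandit algorithms incur the loss. Unlike nearest neighbors, our estimator needs a bilinear model, nondegenerate unit factors and known model constants. The exact follow-up constant for $d\ge2$ remains open, as does the rate for $\bar\theta_t$ away from the end when $Np\ge(Tp)^2$.

## Appendix A. Proof of Thm. 3.1: Error bound in terms of follow-up

We write "w.h.p." for failure probability at most $T^{-C'}$, where $C'$ is large enough for the polynomially many union bounds below. We condition on the unit factors, which w.h.p. satisfy $\Sigma_u:=N^{-1}\sum_ju_ju_j^\top\succeq\lambda I/2$.

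Realize $A_{j,s}$ as the indicator that an independent uniform variable is at most $\pi_{s,j}$. Let $B_{j,s}$ indicate that the same variable is at most $p$. Then $B_{j,s}\le A_{j,s}$, and the $B_{j,s}$ are i.i.d. Bernoulli($p$).

Let $\mathcal F_s$ contain the unit factors and all variables, observed or not, up to time $s$. Let $\mathcal F_s^-$ add to $\mathcal F_{s-1}$ the assignment variables and the analyst's coins at time $s$. Then $v_s$ and the $\varepsilon_{j,s}$ are independent of $\mathcal F_s^-$.

Besides standard scalar concentration, we use two published inequalities.

* **Matrix Freedman [17].** Consider an $n_1\times n_2$ matrix martingale, started at zero, with increments of norm at most $R$. The probability that its norm exceeds $y$ while both predictable quadratic variations have norm at most $V$ is at most $(n_1+n_2)\exp\{-y^2/(2V+2Ry/3)\}$.
* **von Bahr–Esseen [18].** For independent centered $X_j$ and $1\le r\le2$, we have $\mathbb E|\sum_jX_j|^r\le2\sum_j\mathbb E|X_j|^r$.

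### A.1 Online balancing

**Lemma A.1.** In each block, w.h.p. (2) is always feasible, and $W=(w_{j,s})$ satisfies
$$\bar w_j:=\frac1\ell\sum_sw_{j,s}=1+O(\delta)\ \text{ for all }j,\qquad \|W-\mathbf 1\mathbf 1^\top\|\le C\delta\sqrt{N\ell}.$$

*Proof.* The $z_j$ are fixed before the block. By Bernstein's inequality, $B_s/p$ satisfies (2) w.h.p. In that case $x=B_s/p-\mathbf 1$ has $\|x\|^2\le3N/p$. For symmetric $S$, the Golden–Thompson inequality then gives
$$\operatorname{tr}\exp\Big(S+\frac p{3N}xx^\top\Big)\le\operatorname{tr}\Big\{e^S\Big(I+\frac{2p}{3N}xx^\top\Big)\Big\}.$$
Also $\mathbb E[xx^\top]\preceq I/p$ and $\mathbb E e^{\pm p\delta x_j}\le e^{p\delta^2}$.

The minimizer does at least as well as $B_s/p$. Multiply (3) by the indicator that every $B_{s'}/p$ so far was feasible. The expectation of this product grows by a factor at most $e^{1/N+p\delta^2}$ per step, so it ends below $2eNT$. By Markov's inequality, (3) ends below $T^C$ w.h.p. Taking logarithms of its terms gives both claims. ∎

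### A.2 The pilot

**Lemma A.2.** There are an $\mathcal F_{T_0}$-measurable matrix $H$ and an event $\mathcal E\in\mathcal F_{T_0}$, holding w.h.p., on which $\|H\|+\|H^{-1}\|\le C$ and $e_j:=z_j-Hu_j$ satisfies $\max_j\|e_j\|\le C\delta$. Moreover, for every $x\in(0,1/4]$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j\Big(\|e_j\|-C\sqrt{\log(1/x)/m}\Big)_+^2\Big]\le\frac{CNx}m. \tag{8}$$

*Proof.* **Step (i): Initialization.** Let $U,V$ be the factor matrices of the first block. Then
$$W\circ Y-UV^\top=(W-\mathbf 1\mathbf 1^\top)\circ UV^\top+W\circ\varepsilon .$$
The first term has norm at most $dK^2\|W-\mathbf 1\mathbf 1^\top\|$.

For the second, truncate the noise at $C\sqrt{\log T}$ and recenter it. W.h.p. this changes each entry by at most $T^{-C'}$. Apply matrix Freedman entry by entry in time order, with increments at most $C\sqrt{\log T}/p$ and variations at most $CN/p$. Both terms are therefore $O(\delta\sqrt{N\ell})$ w.h.p.

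The $d$th singular value of $UV^\top$ is at least $\lambda\sqrt{N\ell}/2$ w.h.p. Wedin's theorem now gives $N^{-1}\sum_j\|z_j-Hu_j\|^2\le C\delta^2$, where $H$ is an orthogonal matrix times $\Sigma_u^{-1/2}$. Projecting onto the ball, which contains every $Hu_j$, cannot increase this error.

**Step (ii): One update.** Say that an array has *size* $(\rho_1,\rho_2)$ if it is the sum of an array with maximum norm at most $\rho_1$ and one with root-mean-square norm at most $\rho_2$. By (2) and Lemma A.1, averaging against $w_{j,s}-1$ over either index maps size $(\rho_1,\rho_2)$ to size $(3\rho_1,C\delta\rho_2)$.

Suppose that the $z_j$, $H$ and $H^{-1}$ are bounded, and that $(e_j)$ has size $(C\delta,\rho)$ with $\rho\le C\delta$. Put $G=N^{-1}\sum_jz_ju_j^\top=H\Sigma_u+O(\delta)$. Then $g_s=Gv_s+f_s$, where
$$f_s=\frac1N\sum_j(w_{j,s}-1)\,z_j(z_j-e_j)^\top H^{-\top}v_s+\frac1N\sum_jw_{j,s}z_j\varepsilon_{j,s}.$$
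The $z_jz_j^\top$ part is $O(\delta)$ by (2). The noise part is sub-Gaussian with variance proxy $C/M$. So w.h.p. $(f_s)$ is bounded and has size $(C\delta,C\delta\rho)$.

Set $F=\ell^{-1}\sum_sf_sv_s^\top=O(\delta)$ and $H^+=G\Sigma_v+F$, which is bounded with bounded inverse. Let $g_s^{-j}=g_s-w_{j,s}\varepsilon_{j,s}z_j/N$, which does not involve $\varepsilon_{j,s}$. Substituting in (4), the new estimate satisfies
$$\bar w_j\,(z_j^+-H^+u_j)=\zeta_j+\chi_j+O(\delta^2), \tag{9}$$
where
$$\zeta_j=\frac1\ell\sum_sw_{j,s}\big\{G(v_sv_s^\top-\Sigma_v)u_j+\varepsilon_{j,s}g_s^{-j}\big\},\qquad \chi_j=\frac1\ell\sum_s(w_{j,s}-1)f_sv_s^\top u_j .$$
The remainder in (9) collects $(1-\bar w_j)Fu_j$ and $(N\ell)^{-1}\sum_sw_{j,s}^2\varepsilon_{j,s}^2z_j$.

The array $(\chi_j)$ is bounded, has size $(C\delta,C\delta^2\rho)$, and has root-mean-square norm $O(\delta^2)$.

The sum $\zeta_j$ is a martingale. Truncate $g_s^{-j}$ at a constant, and stop before $\sum_sw_{j,s}$ exceeds $2\ell$. W.h.p. neither change has any effect. The modified sum is sub-Gaussian with variance proxy $C/m$. Hence the new estimates are bounded and their errors have size $(C\delta,C\delta^2\rho)$.

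**Step (iii): Conclusion.** After $k_0$ updates the maximum error is at most $C\delta+C\sqrt N\delta^{2k_0+1}\le C\delta$.

If $x\le m^{-1/2}$, the sum in (8) therefore vanishes for a large enough $C$. Otherwise $\delta^4\le x/m$, and (8) follows from (9) for the last update, the sub-Gaussian tail of $\zeta_j$, and the root-mean-square bound on $\chi_j$. ∎

From now on, replace $(u_j,v_s)$ by $(Hu_j,H^{-\top}v_s)$. The means are unchanged, and $z_j=u_j+e_j$. Given $\mathcal F_{T_0}$ and on $\mathcal E$, the later time factors are i.i.d. and satisfy Assumption 2 with new constants $K',\lambda'$. In the scalar class, $|v_s|$ remains bounded below.

### A.3 The plug-in error

For $s>T_0$, the set $\mathbf S_s$ contains a Bernoulli($\eta p$) sample of $[N]\setminus\{i\}$ that is independent of $Z$. The least squares weights on this sample are feasible in Step 2. Comparing with them shows that w.h.p.
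$$\sum_j\|a_{j,s}\|\le C,\qquad\max_j\|a_{j,s}\|\le C/M. \tag{10}$$
With $\xi_s=\sum_ja_{j,s}\varepsilon_{j,s}$, we then have
$$\hat v_s-v_s=\xi_s-\sum_ja_{j,s}e_j^\top v_s=O(\delta)\quad\text{w.h.p.} \tag{11}$$
The weights are $\mathcal F_s^-$-measurable. So whenever (10) holds, $\mathbb E[\|\xi_s\|^2\mid\mathcal F_s^-]\le C/M$.

Let $t>T_0$. For the average, (5) and (11) give
$$\tilde\theta-\bar\theta_t=\bar z^\top\xi_t+\langle c,e\rangle+O(\delta^2). \tag{12}$$

For a single unit, w.h.p. $\mathbf T$ has its full size and $\hat G\succeq mI/C$, because $\{s\in\mathbf T\}\in\mathcal F_s^-$. Thus $|b_s|\le C/m$ on $\mathbf T$. Since $\sum_{s\in\mathbf T\cup\{t\}}b_s\hat v_s=0$,
$$\begin{aligned}\tilde\theta-\theta_{i,t}&=\sum_{s\in\mathbf T}b_s\varepsilon_{i,s}-\sum_{s\in\mathbf T\cup\{t\}}b_su_i^\top(\hat v_s-v_s)\\&=z_i^\top\xi_t+\sum_{s\in\mathbf T}b_s(\varepsilon_{i,s}-u_i^\top\xi_s)+\langle c,e\rangle+O(\delta^2).\end{aligned} \tag{13}$$
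The sum in the last line is $O_P(m^{-1/2})$. Indeed, $\sum_{s\in\mathbf T}\hat v_s\varepsilon_{i,s}$ is a martingale of order $\sqrt m$, because $i\notin\mathbf S_s$. Also $m^{-1}\sum_{s\in\mathbf T}\|\xi_s\|=O_P(M^{-1/2})$.

For both estimands, $\sum_ja_{j,s}z_j^\top=I$ implies $Z^\top c=0$. By (10), $\|c\|_1\le C$ and $\max_j\|c_j\|\le C/M$. Hence $\Phi(c)\le C$.

### A.4 Recalibration

**Lemma A.3.** Let $s_0\ge T_0$. Let $c$ be $\mathcal F_{s_0}$-measurable, with $Z^\top c=0$ and $\Phi(c)\le C$ on an event $\mathcal E'\subseteq\mathcal E$ in $\mathcal F_{s_0}$ that holds w.h.p. Run (7) at times $s_0+1,\dots,s_0+n$. Then w.h.p.
$$\langle c,e\rangle+\sum_{s,j}\gamma_{j,s}Y_{j,s}=\mathbb B+\mathbb V+O(\delta^2),$$
where $\mathbb V$ is a sum of martingale differences over these times and
$$\mathbb E[\mathbf 1_{\mathcal E'}\mathbb V^2]\le\frac CM,\qquad \mathbb E[\mathbf 1_{\mathcal E'}|\mathbb B|]\le C(1-\kappa p)^n\sqrt{\frac{\log(1/p)}m}+\frac CT.$$
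Here $\kappa$ is as in Thm. 3.1.

*Proof.* We work on $\mathcal E'$. The constraint $Z^\top c=0$ is preserved by every update.

**Step (i): Contraction.** Fix a time $s$ and condition on $\mathcal F_{s-1}$. Let $c$ be the current exposure and $v=v_s$. Put $y_j=c_j^\top v/K'^2$, or $y_j=c_j/v$ in the scalar class. Then $|y_j|\le C\|c_j\|$ and $\sum_jz_jy_j=0$.

In general $\|c_j-y_jv\|^2\le\|c_j\|^2-(c_j^\top v)^2/K'^2$, and in the scalar class $c_j-y_jv=0$. Since $\phi(\rho y)\le\rho\phi(y)$ for $\rho\in[0,1]$,
$$\mathbb E\,\phi(\|c_j-y_jv\|)\le(1-\kappa_0)\,\phi(\|c_j\|). \tag{14}$$
Here $\kappa_0=\lambda'/(2K'^2)$ in general, and $\kappa_0=1$ in the scalar class.

Let $B'_j$ indicate that $B_{j,s}=1$ and $j\in\mathbf S'_s$. These variables are i.i.d. Bernoulli with mean $p'=(1-\eta)p$, independent of $v$. Compare $\gamma_s$ with the feasible contrast
$$\gamma_j=B'_j(y_j-z_j^\top\omega),\qquad\omega=\Big(\sum_jB'_jz_jz_j^\top\Big)^{-1}\sum_j(B'_j-p')z_jy_j .$$
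W.h.p. $\sum_jB'_j\le2M$, the inverted matrix is at least $MI/C$, and (11) holds. Call this event $\mathcal G$. For $r'\in\{r,2\}$, von Bahr–Esseen applied coordinatewise gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_jB'_j|z_j^\top\omega|^{r'}\Big]\le CM^{1-r'}p\sum_j\|c_j\|^{r'}\le Ce^{-\tau}p\sum_j\|c_j\|^{r'}. \tag{15}$$

Rows with $B'_j=0$ do not change. For the other rows,
$$c_j-\gamma_j\hat v_s=(c_j-y_jv)-y_j(\hat v_s-v)+(z_j^\top\omega)\hat v_s .$$
Apply $\phi(y+y')\le(1+\eta)\phi(y)+(1+1/\eta)\phi(y')$ to these rows, and use (14) and (15). The penalty $\eta\Phi(\gamma)$ contributes at most $C\eta p\,\Phi(c)$ in expectation. Off $\mathcal G$, compare with $\gamma=0$ instead. The updated exposure $c^+$ thus satisfies
$$\mathbb E\,\Phi(c^+)\le\big\{1-\kappa_0p+Cp(\eta+e^{-\tau}/\eta)+o(p)\big\}\Phi(c),$$
where $C$ does not depend on $\eta$ or $\tau$.

Fix $0<\kappa<\kappa_1<\kappa_0$. Choosing $\eta$ small and then $\tau$ large makes this factor at most $1-\kappa_1p$. The final exposure $c^{\rm end}$ therefore has $\mathbb E\,\Phi(c^{\rm end})\le Cq_1$, where $q_1=(1-\kappa_1p)^n$.

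**Step (ii): Size of the contrasts.** Since $\gamma=0$ is feasible, $\Phi(c^+)+\eta\Phi(\gamma_s)\le\Phi(c)$ always. Telescoping gives $\sum_s\Phi(\gamma_s)\le C$.

For $y\ge(NT)^{-1}$ we have $y^{r-1}\ge1/C$, because $\log(NT)\le C\log M$. Hence $y\le C\phi(y)+(NT)^{-1}$ for all $y\ge0$. It follows that
$$\sum_s\|\gamma_s\|_1\le C,\qquad\sum_s\|\gamma_s\|_2^2\le C/M,\qquad\|c^{\rm end}\|_1\le C\Phi(c^{\rm end})+1/T .$$

**Step (iii): Error decomposition.** Let $c$ again denote the initial exposure. Using $Z^\top\gamma_s=0$ and $\sum_s\gamma_s\hat v_s^\top=c-c^{\rm end}$,
$$\langle c,e\rangle+\sum_{s,j}\gamma_{j,s}Y_{j,s}=\underbrace{\langle c^{\rm end},e\rangle}_{\mathbb B}+\underbrace{\sum_{s,j}\gamma_{j,s}\varepsilon_{j,s}}_{\mathbb V}+\sum_{s,j}\gamma_{j,s}e_j^\top(\hat v_s-v_s).$$
The last term is $O(\delta^2)$ w.h.p. The contrast $\gamma_s$ is supported on $\mathbf S'_s$ and depends on the current noise only through $\mathbf S_s$. So $\mathbb V$ is a martingale with second moment at most $C/M$.

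For $\mathbb B$, split each $\|e_j\|$ at the threshold in (8) with $x=pq_1$. Cauchy–Schwarz gives
$$\mathbb E|\mathbb B|\le C\Big(q_1+\frac1T\Big)\sqrt{\frac{\log(1/p)+\log(1/q_1)}m}+C\sqrt{\frac{q_1}M}\sqrt{\frac{Npq_1}m}.$$
Finally, $\log(1/q_1)\le2pn$ and $q_1\le(1-\kappa p)^ne^{-(\kappa_1-\kappa)pn}$, which gives the stated bound. ∎

Apply Lemma A.3 with $s_0=\max(t,T_1)$, and combine it with (12), (13) and Markov's inequality. If $t<T_1$, the factor $(1-\kappa p)^{T-T_1}\le e^{-\kappa m/4}$ is negligible. This proves Thm. 3.1 for $t>T_0$.

### A.5 Early time points

For $t\le T_0$, the pilot depends on the noise at time $t$. We therefore choose $a_{j,t}$ as a smooth function of the pilot, in the form of a scatter M-estimator [19], and recalibrate its first-order dependence on $e$.

**The weights.** Let $\psi(y)=(1+N^{2(1-y)})^{-1}$, and let $\Psi$ be an antiderivative. Define
$$\Lambda(Z)=\arg\max_{\Lambda\succ0}\Big\{\log\det\Lambda-\frac1M\sum_jA_{j,t}\Psi(z_j^\top\Lambda z_j)\Big\},\qquad a(z,\Lambda)=\frac{\psi(z^\top\Lambda z)\,\Lambda z}M .$$
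Write $\Lambda=\Lambda(Z)$, $y_j=z_j^\top\Lambda z_j$ and $\psi_j=A_{j,t}\psi(y_j)$. Use $a_{j,t}=A_{j,t}\,a(z_j,\Lambda)$ in Step 2.

Stationarity reads $\Lambda^{-1}=M^{-1}\sum_j\psi_jz_jz_j^\top$. Hence $\sum_ja_{j,t}z_j^\top=I$ and $\sum_j\psi_jy_j=dM$. Since $\psi\le1/N$ on $[0,1/2]$, we get $\sum_j\psi_j\le1+2dM$.

W.h.p. $\sum_jB_{j,t}\le2M$ and $\sum_jB_{j,t}u_ju_j^\top\succeq MI/C$. The latter bound transfers to the $z_j$ because $\max_j\|e_j\|\le C\delta$. In the stationarity equation, keep only the units with $B_{j,t}=1$ and conjugate by $\Lambda^{1/2}$. This gives
$$I\succeq\Lambda/C-2\sup_{y\ge0}y\{1-\psi(y)\}\,I .$$
So $\|\Lambda\|\le C$, and (10) holds at time $t$. The same bounds hold for $\Lambda^\star=\Lambda(U)$.

**Expansion.** The function $\log\psi$ is $(2\log N)$-Lipschitz, and $|\psi'|+|\psi''|\le C\psi\log^2N$. The gradient at $\Lambda$ of the objective for $U$ is therefore $\tilde O(\delta)$. That objective is strongly concave on $\{\Lambda\succ0:\|\Lambda\|\le C\}$, so $\Lambda-\Lambda^\star=\tilde O(\delta)$.

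Let $D_j=A_{j,t}\,\partial_za(z_j,\Lambda)$. For treated $j$, Taylor's theorem gives
$$a_{j,t}=a(u_j,\Lambda^\star)+\partial_\Lambda a(u_j,\Lambda^\star)[\Lambda-\Lambda^\star]+D_je_j+\tilde O(\delta^2\psi_j/M),$$
and $D_j=\partial_za(u_j,\Lambda^\star)+\tilde O(\delta\psi_j/M)$.

Consider the following sums over treated units:
$$\sum_j\varepsilon_{j,t}\,a(u_j,\Lambda^\star),\qquad\sum_j\varepsilon_{j,t}\,\partial_\Lambda a(u_j,\Lambda^\star),\qquad\sum_j\varepsilon_{j,t}\,\partial_za(u_j,\Lambda^\star)\otimes u_j. \tag{16}$$
In the original coordinates their coefficients are $\mathcal F_t^-$-measurable. Changing coordinates applies a bounded linear map to each sum, because
$$\Lambda(UH^\top)=H^{-\top}\Lambda(U)H^{-1},\qquad a(Hz,H^{-\top}\Lambda H^{-1})=H^{-\top}a(z,\Lambda).$$
So the first sum is $O_P(M^{-1/2})$, and all three are $\tilde O(M^{-1/2})$ w.h.p. Consequently
$$\xi_t=\sum_j\varepsilon_{j,t}D_je_j+O_P(M^{-1/2})+\tilde O(\delta^2).$$
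In particular $\hat v_t-v_t=\tilde O(\delta)$ w.h.p., and (12) and (13) hold with remainder $\tilde O(\delta^2)$.

**The additional correction.** Let $z$ be $z_i$ or $\bar z$, according to the estimand, and put
$$c'_j=(Y_{j,t}-z_j^\top\hat v_t)\,D_j^\top z,\qquad c''=c'-Z(Z^\top Z)^{-1}Z^\top c'.$$
The third sum in (16) shows that $Z^\top c'=\tilde O(\delta)$. Hence the rows of $c'-c''$ are $\tilde O(\delta/N)$, and
$$z^\top\xi_t=\langle c'',e\rangle+O_P(M^{-1/2})+\tilde O(\delta^2).$$
Moreover $Z^\top c''=0$, and w.h.p. $\Phi(c''/\log^CT)\le1$ for a suitable $C$.

Split $(T_1,T]$ into $\lfloor\sqrt m\rfloor$ windows of nearly equal length. Recalibrate $c''/\log^CT$ separately on each window, average the corrections, rescale by $\log^CT$, and add the result to the output of Step 3.

By Lemma A.3, each window leaves an expected bias of at most $Ce^{-\sqrt m/C}+C/T$. The martingale terms from different windows are uncorrelated, so their rescaled average has variance $\tilde O(1/(M\sqrt m))=o(1/M)$. This removes $\langle c'',e\rangle$ up to the allowed error and completes the proof. ∎

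## Appendix B. Proof of Thm. 3.2: Minimax lower bound

The noise under treatment 1 is standard Gaussian. It suffices to treat $d=1$. For larger $d$, append independent random signs to all factors and reveal them to the analyst. Both the analyst and an informed policy can then subtract their contribution.

### B.1 The benchmark terms

Take $\pi\equiv p$. First let $v_s\equiv1$, and let $u_j$ be uniform on $\{1,1+h\}$ with $h=1/(C\sqrt m)$. The two values of $u_i$ give data laws at Kullback–Leibler divergence $mh^2/2$, so $\mathfrak R_t\ge1/(Cm)$. Exchanging units and times gives $\bar{\mathfrak R}_t\ge1/(CM)$.

Put $L=T-t$ and $q=(1-p)^L$. It remains to force an error of order
$$h=\epsilon_0\,q\sqrt{\log(1/p)/m},$$
where $\epsilon_0$ is a small constant. We may assume $h\ge M^{-1/2}$, since otherwise the benchmark terms dominate. This forces $t>T/2$. We first use informed policies, and remove their extra information in B.4.

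### B.2 Two informed policies

Let $v_s$ be uniform on $\{1,1+h\}$, and let $u_j\sim\mathcal N(3/2,\,1/(100\log N))$. Conditioning every $u_j$ to lie in $[1,2]$ changes the joint law by $o(1)$ in total variation. We may therefore compute with the Gaussian law.

**Before time $t$.** Both policies assign treatment 1 with probability $p$. Unit $i$ keeps this rule throughout.

Give the analyst $\mathcal D$, consisting of the treatment-1 data before $t$, all $v_s$ with $s\ne t$, and $u_i$. Given $\mathcal D$, the other factors are independent, with
$$u_j=\mu_j+x_j,\qquad x_j\sim\mathcal N(0,\sigma_j^2),\qquad\sigma_j^{-2}=100\log N+\sum_{s<t}A_{j,s}v_s^2 .$$
With probability $1-o(1)$, all $\mu_j\in[1,2]$ and all $\sigma_j^2\in[1/(Cm),C/m]$. If this fails, both policies continue with probability $p$. Otherwise they act separately on each $j\ne i$ as follows, where we drop the index $j$.

**At time $t$.** Let $\varphi_\sigma$ be the density of $x$, and let $R=\sigma\sqrt{\log(1/p)}\ge\sigma$. On $[-R,R]$ we have $\varphi_\sigma\ge\sqrt p/(\sqrt{2\pi}R)$, and hence $p/(4R)\le\varphi_\sigma/3$. Define
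$$f_1(x)=p\,\varphi_\sigma(x)+\frac p{4R}\mathbf 1\{|x|\le R\},\qquad s_0(x)=x,\qquad s_1(x)=x+h(\mu+x).$$
When $v_t=1+kh$ with $k\in\{0,1\}$, the mean of $Y_{j,t}-\mu$ is $s_k(x)$.

Since $R$ is polynomially small, there is a fixed integer $J$ with $NR^{J+1}\to0$. Let $g$ vanish outside $[-R,R]$ and equal, on this interval, the polynomial of degree at most $J$ determined by
$$\int x^lg(x)\,dx=\int\{s_1(x)^l-x^l\}f_1(x)\,dx,\qquad l=0,\dots,J. \tag{17}$$
The right side is $O(phR^{l-1})$. Rescaling to $[-1,1]$ shows that $\|g\|_\infty\le Cph/R^2$. For small $\epsilon_0$,
$$\|g\|_\infty\le\frac q{10}\cdot\frac p{4R}. \tag{18}$$
Put $f_0=f_1+g$. Policy $k$ treats the unit with probability $f_k(x)/\varphi_\sigma(x)$, which lies in $[p,3/4]$.

Let $\mathbb P_k$ be the law under policy $k$, conditional on $v_t=1+kh$. Write $y=Y_{j,t}-\mu$ if the unit is treated, and $y=*$ otherwise. Under $\mathbb P_k$ and given $\mathcal D$, the pair $(x,y)$ has density
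$$F_k(x,y)=f_k(x)\,\varphi_1(y-s_k(x)),\qquad F_k(x,*)=\varphi_\sigma(x)-f_k(x).$$

Let $\Omega$ be the set where $|x|\le1$ and either $y=*$ or $|y|\le\log N$. Its complement has probability $o(1/N)$ under both laws.

On $[-R,R]$, both $f_1$ and $\varphi_\sigma-f_1$ are at least $p/(4R)$. So (18) gives
$$|\log(F_0/F_1)|\le q/5+Ch\log N\le q/2\qquad\text{on }\Omega .$$

**After time $t$.** Suppose $L\ge1$. Define
$$r_k=(1-q/2)\,\frac{\min(F_0,F_1)}{F_k}\ \text{ on }\Omega,\qquad r_k=1-q/2\ \text{ off }\Omega .$$
Then $1-q\le r_k\le1-q/2$. With probability $1-r_k(x,y)$, policy $k$ never treats the unit again. Otherwise its remaining treatments form a Bernoulli($p$) sequence conditioned to be nonzero, and we call the unit *followed*.

This law can be generated sequentially within the exploration constraints. The first new treatment occurs at step $l\in[L]$ with probability
$$P_l=\frac{r_k}{1-q}\,p(1-p)^{l-1}.$$
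Since $r_k\ge1-q$, we have $P_l\ge p(1-p)^{l-1}$, and the probability of no earlier treatment is at most $(1-p)^{l-1}$. So the conditional treatment probability is at least $p$.

It is also at most $3/4$. For $l<L$ this follows from $P_{l+1}\ge3P_l/4$. For $l=L$ it follows from $P_L\le4q/3$ and $1-r_k\ge q/2$. After the first new treatment, the probability is $p$.

### B.3 The two laws are indistinguishable

Reveal $x$ for every followed unit. On $\Omega$, a followed unit has sub-probability density
$$r_kF_k=(1-q/2)\min(F_0,F_1),$$
which does not depend on $k$. Given $(x,y)$ and $\mathcal D$, neither does the law of its later data.

For a unit that is not followed, only $y$ is observed. Its density is $\int F_k(x,y)\,dx$ minus the followed part. The total variation distance for one unit is therefore at most the $L^1$ distance between the $y$-marginals of $F_0$ and $F_1$, plus $o(1/N)$. This bound also holds when $L=0$.

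By (17),
$$\int s_0^lf_0=\int s_1^lf_1\qquad(l=0,\dots,J).$$
The case $l=0$ equates the masses at $y=*$. The Taylor remainder of $\varphi_1(\cdot-z)$ after order $J$ has $L^1$ norm at most $C|z|^{J+1}$. So the marginals differ by at most $CR^{J+1}=o(1/N)$.

Given $\mathcal D$, the units are independent under each $\mathbb P_k$. Unit $i$ contributes $O(h)$, and $\mathcal D$ has the same law under both. The laws of the analyst's data are thus at total variation distance $o(1)$.

Under $\mathbb P_k$ we have $\theta_{i,t}=(1+kh)u_i$. Let $\bar\mu$ be the mean of the $\mu_j$, with $\mu_i=u_i$. Then
$$\bar\theta_t=(1+kh)\bar\mu+O_P\big((Nm)^{-1/2}\big)=(1+kh)\bar\mu+o_P(h).$$
Both $u_i$ and $\bar\mu$ are determined by $\mathcal D$, and both are at least 1 with probability $1-o(1)$.

For either estimand, any estimator therefore errs by more than $h/3$ with probability at least $1/2-o(1)$ under one of $\mathbb P_0,\mathbb P_1$. Each value of $v_t$ has probability $1/2$. Under one of the two policies, the unconditional error probability is thus at least $1/4-o(1)$.

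### B.4 Policies that use only observed data

Choose sets $\mathcal L,\mathcal L'\subset[1,2]$, each of size $N^3$, such that all products $ll'$ with $(l,l')\in\mathcal L\times\mathcal L'$ are distinct. Give the units and times independent uniform labels $l_j\in\mathcal L$ and $l'_s\in\mathcal L'$.

Let the outcome under treatment 0 be $l_jl'_s$ plus centered noise smaller than half the minimum gap between these products. This is a bilinear model in which one control outcome reveals both labels.

For treatment 1, set $u_j=\mathsf u(l_j)$ and $v_s=\mathsf v(l'_s)$ for fixed codebooks $\mathsf u$ and $\mathsf v$. With probability $1-o(1)$, every unit has a control outcome before time $t$, and every time $s\le t$ has a control outcome.

A policy built from the codebooks can then recover the required factors from past observations and run informed policy $k$. If recovery fails, it uses probability $p$. This policy satisfies Assumption 1 and gives each treatment probability at least $p$.

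Finally, draw the codebook entries independently from the factor laws of B.2, using the Gaussian conditioned on $[1,2]$ for $\mathsf u$. With probability $1-o(1)$, no label repeats. On that event the treatment-1 factors are i.i.d. and independent of the labels, so the control outcomes tell the analyst nothing further.

The error probability averaged over codebooks is therefore at least $1/4-o(1)$ for one of the two policies. Some fixed pair of codebooks attains this average, and every pair satisfies Assumption 2. Since $1/4>1/10$, both minimax risks are at least $h^2/9$. Together with B.1, this proves the theorem. ∎
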